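\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{On $f$-divergences and their Approximate Joint Range on Small Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $m\geq2$ given $f$-divergences are finite for a pair of distributions. We prove that there is a pair on $m$ points for which every one of these divergences lies between half its original value and its original value. For each $m$ the factor $2$ is the best one valid for all families of divergences, and on $m-1$ points no constant factor is valid. In particular, the convex hull in the Harremo\"{e}s--Vajda theorem can be omitted at the cost of a factor $2$. For one-sided comparisons we find the number of points required by a given factor to within one point, and in several cases exactly.
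\end{abstract}

\section{Divergences and small alphabets}

\IEEEPARstart{A}{n} inequality between $f$-divergences is usually proved by first reducing it to distributions on a small set. The basic result is due to Harremo\"{e}s and Vajda \cite{HV}. They showed that the joint range of two $f$-divergences is the convex hull of the range over a two-element set, and that four points are enough to attain all of it. They also pointed out that the range over two points need not be convex. Guntuboyina, Saha and Schiebinger \cite{GSS} attained the joint range of $m$ divergences on $m+2$ points, and showed that $a+2$ points suffice for maximizing one divergence under upper bounds on $a$ others. These results concern exact values. In many applications, such as bounds on sample complexity or minimax risk, a constant factor does no harm. We ask how much further the alphabet can be reduced when such a factor is allowed, and what the factor must be.

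Throughout, $f$ is a real convex function on $(0,\infty)$ with $f(1)=0$. We put $f(0)=\lim_{t\to0}f(t)$ and $f^{\ast}(0)=\lim_{t\to\infty}f(t)/t$. If the probability measures $P$ and $Q$ have densities $p$ and $q$, their $f$-divergence is
\[
D_{f}(P,Q)=\int_{\{q>0\}}f\left(\frac{p}{q}\right)dQ+f^{\ast}(0)P(q=0),
\]
where $\infty\cdot0=0$. We refer to \cite{LV} for its basic properties. We write $x_{+}=\max\{x,0\}$, and inequalities between vectors are read coordinate by coordinate.

\begin{example}
For $\gamma\geq1$ the function $(t-\gamma)_{+}$ gives the divergence $\sum_{x}(p_{x}-\gamma q_{x})_{+}$. For $\gamma=1$ this is half the total variation
\[
V=\sum_{x}|p_{x}-q_{x}|=2\sum_{x}(p_{x}-q_{x})_{+}=2\sum_{x}(q_{x}-p_{x})_{+}.
\]
Our general lower bound is built from functions with a single kink, like these.
\end{example}

\begin{definition}
Let $f_{1},\dots,f_{m}$ be given. A vector $y\in\mathbb{R}^{m}$ is \emph{achievable} if $y_{i}=D_{f_{i}}(P,Q)$, $i=1,\dots,m$, for some pair $P,Q$. It is \emph{$d$-achievable} if the pair can be chosen on a set with $d$ elements.
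\end{definition}

The terminology comes from \cite{HV}. Note that achievable points have finite coordinates.

The standard cardinality argument of information theory \cite{Wit} shows that every achievable point is $(m+1)$-achievable. We include it as Lemma \ref{fenchel} and claim no novelty for it. Our subject is what happens below $m+1$ points. A natural attempt is to quantize the given pair, but a fixed number of cells may retain an arbitrarily small fraction of the information divergence \cite[Prop.~5]{BNOP} or of the Hellinger divergence \cite[Lemma~3.6]{PJL}. Quantization does better on an alphabet that is already small. Bhatt, Nazer, Ordentlich and Polyanskiy \cite[Prop.~1]{BNOP} retain a fraction $(d-1)/k$ of the mutual information when $k$ letters are reduced to $d$, and they compute that a binary quantizer of a very noisy erasure channel retains about one half. Similar bounds are known for signaling with few messages \cite{DIR}. Each of these results follows a single quantity, whereas we need to control $m$ quantities from both sides.

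We shall prove that, for $m\geq2$, every achievable $y$ has an $m$-achievable $z$ with $y/2\leq z\leq y$ (Theorem \ref{main}). The factor does not grow with $m$, and it does not improve with $m$ either: the best factor valid for all families of $m$ divergences on $d$ points is
\[
\begin{cases}
1 & \text{for }d\geq m+1,\\
2 & \text{for }d=m,\\
\infty & \text{for }d\leq m-1
\end{cases}
\]
(Theorem \ref{sharp}). We then suppose that $a\geq1$ of the divergences must not increase and that the other $b\geq1$ must keep a fraction $\lambda\in(0,1]$ of their values. In the worst case this takes $b+\lceil(a+1)\lambda\rceil$ points or one more. The first value is the correct one if $a=1$, if $b=1$, or if $1/\lambda$ is an integer (Theorem \ref{onesided}).

\section{Joint range up to a factor of two}

Take densities with respect to $(P+Q)/2$ and write them as $p=1+X$ and $q=1-X$. Under $(P+Q)/2$ the random variable $X$ has values in $[-1,1]$ and mean zero. Conversely, any distribution $\pi$ on $[-1,1]$ with mean zero comes from the pair $dP=(1+x)\,d\pi$, $dQ=(1-x)\,d\pi$. We have $D_{f}(P,Q)=\E[F(X)]$, where
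\[
F(x)=(1-x)f\left(\frac{1+x}{1-x}\right),
\]
$F(-1)=2f(0)$ and $F(1)=2f^{\ast}(0)$. The function $F$ is convex, finite on $(-1,1)$, and continuous as a map from $[-1,1]$ to $(-\infty,\infty]$. Also $F(0)=0$. Subtracting a multiple of $x$ does not change $\E[F(X)]$, so we normalize $F$ to have left derivative $0$ at $0$. Then $F\geq0$.

Let $\nu$ be the measure $F''$ on $(-1,1)$. For $x\in[-1,1]$,
\[
F(x)=\int_{[0,1)}(x-t)_{+}\,d\nu(t)+\int_{(-1,0)}(t-x)_{+}\,d\nu(t).
\]
Tonelli's theorem and $\E[X]=0$ give
\begin{equation}
D_{f}(P,Q)=\int e\,d\nu,\qquad e(t)=\E[(X-t)_{+}]-(-t)_{+}.\label{rep}
\end{equation}
This is a form of the known representation of $f$-divergences by statistical informations \cite{LV}, which is also the starting point of \cite{GSS}. We call $e$ the \emph{profile} of the pair. The function and the measure belonging to $f_{i}$ are denoted $F_{i}$ and $\nu_{i}$.

\begin{lemma}
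\label{fenchel}For $m$ divergences, every achievable point is $(m+1)$-achievable.
\end{lemma}

\begin{IEEEproof}
Let $I$ be the interval on which all $F_{i}$ are finite. The curve $\Gamma=\{(x,F_{1}(x),\dots,F_{m}(x)):x\in I\}$ is a connected subset of $\mathbb{R}^{m+1}$. If $y$ is achievable, then $(0,y)$ is the mean of an integrable random vector with values in $\Gamma$, so it lies in the convex hull of $\Gamma$. By the Fenchel--Bunt theorem \cite[Thm.~18]{Egg}, a point in the convex hull of a connected subset of $\mathbb{R}^{n}$ is a convex combination of at most $n$ points of that subset. This gives a distribution of $X$ with mean zero, at most $m+1$ atoms, and $\E[F_{i}(X)]=y_{i}$.
\end{IEEEproof}

\begin{definition}
For $\alpha,\beta\in(0,1]$ the \emph{tent} $T_{\alpha,\beta}$ is the function
\[
T_{\alpha,\beta}(t)=\frac{1}{\alpha+\beta}
\begin{cases}
\alpha(\beta-t)_{+} & \text{for }t\geq0,\\
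\beta(\alpha+t)_{+} & \text{for }t<0.
\end{cases}
\]
If $\alpha=0$ or $\beta=0$ we put $T_{\alpha,\beta}=0$, and count this as a tent too.
\end{definition}

For fixed $t$ the value $T_{\alpha,\beta}(t)$ is continuous on $[0,1]^{2}$ and non-decreasing in both $\alpha$ and $\beta$. A non-zero tent is the profile of the variable with mean zero and values $-\alpha$ and $\beta$, so
\begin{equation}
\int T_{\alpha,\beta}\,d\nu=\frac{\beta F(-\alpha)+\alpha F(\beta)}{\alpha+\beta}.\label{tentint}
\end{equation}
The next lemma restates the familiar description of a finite pair by its likelihood ratio tests.

\begin{lemma}
\label{tents}The profiles of pairs on $k+1$ points are exactly the pointwise maxima of $k$ tents.
\end{lemma}

\begin{IEEEproof}
For $\alpha,\beta>0$ put $\ell_{\alpha,\beta}(t)=\alpha(\beta-t)/(\alpha+\beta)$. Then
\begin{equation}
T_{\alpha,\beta}(t)+(-t)_{+}=\max\{0,-t,\ell_{\alpha,\beta}(t)\}.\label{line}
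\end{equation}
Suppose that $X$ has atoms $x_{0}<\dots<x_{n}$ with $n\leq k$. Then $\E[(X-t)_{+}]$ is the maximum of $0$, $-t$ and the $n$ functions $\E[(X-t)1_{\{X\geq x_{j}\}}]$, $1\leq j\leq n$. Since $\E[X]=0$, the $j$th of these equals $\ell_{\alpha,\beta}(t)$ with $\alpha=-\E[X\mid X<x_{j}]$ and $\beta=\E[X\mid X\geq x_{j}]$. By (\ref{line}) the profile is a maximum of $n$ tents, and we may add $k-n$ zero tents.

Conversely, let $e$ be a maximum of $k$ tents and put $\psi(t)=e(t)+(-t)_{+}$ for $t\in\mathbb{R}$. By (\ref{line}), $\psi$ is a maximum of at most $k+2$ affine functions, so it has at most $k+1$ kinks. It equals $-t$ for $t\leq-1$ and $0$ for $t\geq1$. Thus $\psi''$ is a probability measure on $[-1,1]$ with at most $k+1$ atoms. If $X$ has this distribution, then $\psi(t)=\E[(X-t)_{+}]$, and $\psi(-1)=1$ shows that $\E[X]=0$.
\end{IEEEproof}

An achievable point is therefore described by $m$ tents, and we want to get rid of one. The difficult case is when each divergence depends mainly on its own tent, so that no tent can simply be deleted. In that case we let one tent move until it does the work of two, while the others shrink to compensate.

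\begin{lemma}
\label{fusion}Let $m\geq2$, and let $T_{1},\dots,T_{m}$ be tents that are integrable with respect to $\nu_{1},\dots,\nu_{m}$. If $z\in\mathbb{R}^{m}$ satisfies
\begin{equation}
\int\max_{k\neq j}T_{k}\,d\nu_{j}<z_{j}<\int T_{j}\,d\nu_{j},\qquad j=1,\dots,m,\label{dom}
\end{equation}
then $z$ is $m$-achievable.
\end{lemma}

\begin{IEEEproof}
Write $T_{j}=T_{\alpha_{j},\beta_{j}}$. By (\ref{dom}) these tents are non-zero. For $u,v\in[0,1]$ let $S_{u,v}$ be the tent with parameters
\[
\alpha=\max\{u\alpha_{1},v\alpha_{2}\},\qquad\beta=\max\{u\beta_{1},v\beta_{2}\}.
\]
Monotonicity in the parameters gives
\[
S_{u,0}\leq T_{1}\leq S_{1,v},\qquad S_{0,v}\leq T_{2}\leq S_{u,1}.
\]
For $w=(u,v,s_{2},\dots,s_{m})\in[0,1]^{m+1}$ define
\begin{align*}
e_{w}&=\max\{S_{u,v},T_{s_{2}\alpha_{2},s_{2}\beta_{2}},\dots,T_{s_{m}\alpha_{m},s_{m}\beta_{m}}\},\\
G_{j}(w)&=\int e_{w}\,d\nu_{j}-z_{j},\qquad j=1,\dots,m,\\
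H(w)&=\max_{2\leq j\leq m}\left(G_{j}(w)-s_{j}\right).
\end{align*}
By (\ref{tentint}) every $F_{i}$ is finite at $-\alpha_{1},-\alpha_{2},\beta_{1},\beta_{2}$, and so $S_{1,1}$ is integrable. As $e_{w}\leq S_{1,1}+\sum_{j}T_{j}$, dominated convergence shows that $G_{j}$ and $H$ are finite and continuous.

We use Brouwer's theorem as in the usual proof of the Poincar\'{e}--Miranda theorem. Put $W=(G_{1},H,G_{2},\dots,G_{m})$ and let $\Pi$ be the coordinatewise projection onto $[0,1]^{m+1}$. The map $w\mapsto\Pi(w-W(w))$ has a fixed point $w$. There a positive coordinate of $W$ forces the corresponding coordinate of $w$ to be $0$, and a negative one forces it to be $1$. Here $G_{1}$ corresponds to $u$, $H$ to $v$, and $G_{j}$ to $s_{j}$ for $j\geq2$. We examine this fixed point in four steps.

\begin{enumerate}
\item If $G_{1}>0$, then $u=0$, so $e_{w}\leq\max_{k\neq1}T_{k}$ and (\ref{dom}) gives $G_{1}<0$. If $G_{1}<0$, then $u=1$, so $e_{w}\geq T_{1}$ and (\ref{dom}) gives $G_{1}>0$. Hence $G_{1}=0$.

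\item Let $j\geq2$. If $G_{j}<0$, then $s_{j}=1$, so $e_{w}\geq T_{j}$ and $G_{j}>0$. Hence $G_{j}\geq0$.

\item Suppose that $G_{j}>0$ for some $j\geq2$. Then $s_{j}=0$. It follows that $H>0$, and so $v=0$. Now $e_{w}\leq\max_{k\neq j}T_{k}$, which gives $G_{j}<0$. Hence $G_{j}=0$ for all $j$.

\item If $H<0$, then $v=1$, so $e_{w}\geq T_{2}$ and $G_{2}>0$, contrary to the previous step. Hence $0\leq H=-\min_{j}s_{j}$, and some $s_{j}$ is $0$.
\end{enumerate}

Thus $e_{w}$ is a maximum of $m-1$ tents and $\int e_{w}\,d\nu_{j}=z_{j}$ for all $j$. The claim follows from Lemma \ref{tents}.
\end{IEEEproof}

\begin{theorem}
\label{main}Let $m\geq2$ divergences be given. For every achievable $y\in\mathbb{R}^{m}$ there is an $m$-achievable $z$ with
\[
y/2\leq z\leq y.
\]
\end{theorem}

\begin{IEEEproof}
By Lemmas \ref{fenchel} and \ref{tents} there are tents $T_{1},\dots,T_{m}$ with $y_{i}=\int\max_{k}T_{k}\,d\nu_{i}$. Define $y^{(j)}$ by
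\[
y_{i}^{(j)}=\int\max_{k\neq j}T_{k}\,d\nu_{i}.
\]
Each $y^{(j)}$ is $m$-achievable and satisfies $y^{(j)}\leq y$. We are done if $y^{(j)}\geq y/2$ for some $j$.

Otherwise each $j$ has an index $i=i(j)$ with $y_{i}^{(j)}<y_{i}/2$. For this index
\[
\int T_{j}\,d\nu_{i}\geq y_{i}-y_{i}^{(j)}>y_{i}/2.
\]
For $k\neq j$ we get $y_{i}^{(k)}\geq\int T_{j}\,d\nu_{i}>y_{i}/2$, so $i(k)\neq i(j)$. Therefore $j\mapsto i(j)$ is a permutation, and we may number the tents so that $i(j)=j$. Then (\ref{dom}) holds with $z=y/2$, and Lemma \ref{fusion} shows that $y/2$ itself is $m$-achievable.
\end{IEEEproof}

The theorem transfers inequalities without any convexity assumption. Let $\Phi$ and $\Psi$ be functions on $[0,\infty)^{m}$ that are non-decreasing in each variable. If $\Phi(z)\leq\Psi(z)$ for all $m$-achievable $z$, then $\Phi(y/2)\leq\Psi(y)$ for all achievable $y$. For two divergences this reads as follows.

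\begin{proposition}
\label{pairs}Let $\psi$ be non-decreasing, and consider pairs for which $D_{f}$ and $D_{g}$ are finite. If $D_{f}\leq\psi(D_{g})$ for all such pairs on two points, then $D_{f}\leq2\psi(D_{g})$ for all such pairs.
\end{proposition}

For concave $\psi$ the factor $2$ can be dropped, by \cite{HV}. In general it cannot be lowered, as Section \ref{lecam} shows.

\section{Limits of the reduction}

One construction gives all the general lower bounds. The idea is to let different divergences respond to likelihood ratios of very different sizes. A point that contributes substantially to two of these scales is then made to contribute far too much to the first divergence.

\begin{theorem}
\label{lower}Let $a,b,d$ be positive integers, put $m=a+b$, and let $c,C>0$ satisfy
\begin{equation}
(a+1)c>(d-b)C.\label{cond}
\end{equation}
Then there are $m$ bounded $f$-divergences and an achievable point $y$ such that no $d$-achievable $z$ satisfies
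\begin{equation}
z_{i}\leq Cy_{i}\ \text{ for }i\leq a,\qquad z_{i}\geq cy_{i}\ \text{ for }i>a.\label{want}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix $\varepsilon\in(0,1)$ with $C\varepsilon<1/4$. Let $K\geq2$ be large, depending only on $a,b,d,c,C,\varepsilon$. Put
\begin{align*}
g_{l}(t)&=K^{l-1}(t-K^{l})_{+},\qquad l\geq1,\\
h_{0}(t)&=(1-2t)_{+},\\
h_{r}(t)&=g_{2r-1}(t),\qquad1\leq r\leq m-1,
\end{align*}
and define the divergences by
\begin{align*}
f_{1}(t)&=(t-1)_{+}+\sum_{r=1}^{m-2}g_{2r}(t),\\
f_{i}&=h_{i},\qquad2\leq i\leq m-1,\\
f_{m}&=h_{0}+h_{1}+\dots+h_{a}.
\end{align*}
A point with masses $(p,q)$ contributes $K^{l-1}(p-K^{l}q)_{+}$ to $D_{g_{l}}$ and $(q-2p)_{+}$ to $D_{h_{0}}$.

Let $y$ come from the following pair on $m+1$ points. Point $0$ has masses $(0,\varepsilon)$. For $1\leq r\leq m-1$, point $r$ has masses $(\varepsilon K^{2-2r},\varepsilon K^{2-4r})$. The last point has the remaining masses. Both of these tend to $1-\varepsilon$ as $K\to\infty$, so for large $K$ the last point contributes nothing to $D_{h_{0}}$ or to any $D_{g_{l}}$. Point $r\geq1$ contributes to $D_{g_{l}}$ the amount $\varepsilon(1-1/K)$ if $l=2r-1$, at most $\varepsilon/K$ if $l<2r-1$, and nothing if $l>2r-1$. Moreover $D_{h_{0}}=\varepsilon$ and $V/2\to\varepsilon$. Therefore
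\begin{equation}
y\to(\varepsilon,\dots,\varepsilon,(a+1)\varepsilon)\quad\text{as }K\to\infty.\label{limit}
\end{equation}
Put $M=C\max_{i\leq a}y_{i}$. Then $M\to C\varepsilon$, so we may assume that $M<1/4$.

Now suppose that a pair on $d$ points satisfies (\ref{want}). Define the \emph{type} of one of its points to be the largest $r\in\{0,\dots,m-1\}$ for which the point makes a positive contribution to $D_{h_{r}}$. If there is no such $r$, the point has no type. We make four observations.

\begin{enumerate}
\item A point of type $r$ contributes at most $4M/K$ in total to the divergences $D_{h_{j}}$ with $j\neq r$. For $r\leq1$ these contributions vanish. For $r\geq2$ we have $p>K^{2r-1}q$, so the point contributes nothing to $D_{h_{0}}$, and
\[
M\geq z_{1}\geq K^{2r-3}(p-K^{2r-2}q)\geq K^{2r-3}p/2.
\]
Its contributions to $D_{h_{1}},\dots,D_{h_{r-1}}$ thus add up to at most
\[
p\sum_{j=1}^{r-1}K^{2j-2}\leq2K^{2r-4}p\leq4M/K.
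\]

\item A point of type $r\leq a$ contributes at most $M$ to $D_{h_{r}}$. For $r\leq1$ the contribution is at most $|p-q|\leq V/2\leq z_{1}$, and for $2\leq r\leq a$ it is at most $z_{r}$.

\item Some point has no type. Otherwise every point has $q>2p$ or $p>2q$, and hence $|p-q|\geq p/2$. This would give $z_{1}\geq V/2\geq1/4>M$.

\item Each of the $b-1$ types $r$ with $a<r\leq m-1$ occurs. Otherwise the first observation gives $z_{r}\leq4dM/K$, which by (\ref{limit}) is less than $cy_{r}$ for large $K$.
\end{enumerate}

The last two observations show that $d\geq b$ and that at most $d-b$ points have a type in $\{0,\dots,a\}$. The first two then give
\[
cy_{m}\leq z_{m}\leq(d-b)M+4dM/K.
\]
As $K\to\infty$ the left side tends to $(a+1)c\varepsilon$ and the right side to $(d-b)C\varepsilon$. For large $K$ this contradicts (\ref{cond}).
\end{IEEEproof}

It follows that Theorem \ref{main} cannot be improved, even if the approximating point is allowed to exceed $y$.

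\begin{theorem}
\label{sharp}Let $m\geq2$ and $c,C>0$. Assume that for every family of $m$ divergences and every achievable $y$ there is a $d$-achievable $z$ with $cy\leq z\leq Cy$. Then $d\geq m$. If $d=m$, then $C\geq2c$.
\end{theorem}

\begin{IEEEproof}
Theorem \ref{lower} with $a=1$ and $b=m-1$ shows that $2c\leq(d-m+1)C$.
\end{IEEEproof}

The family in this proof depends on $c$ and $C$. In Section \ref{power} we give, for each $m\geq3$, a single family for which $m-1$ points fail for all $c$ and $C$.

\section{One-sided comparisons}

Often each divergence only needs to be controlled from one side. Then smaller alphabets can be used, at the price of a larger factor.

\begin{definition}
Let $a,b\geq1$ and $0<\lambda\leq1$. We denote by $N(a,b,\lambda)$ the least $d$ with the following property. For every family of $a+b$ divergences and every achievable $y$ there is a $d$-achievable $z$ such that $z_{i}\leq y_{i}$ for $i\leq a$ and $z_{i}\geq\lambda y_{i}$ for $i>a$.
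\end{definition}

\begin{theorem}
\label{onesided}For $a,b\geq1$ and $0<\lambda\leq1$,
\begin{equation}
b+\lceil(a+1)\lambda\rceil\leq N(a,b,\lambda)\leq b+1+\lceil a\lambda\rceil.\label{N}
\end{equation}
The two bounds differ by at most one. The lower bound is an equality if $a=1$, if $b=1$, or if $1/\lambda$ is an integer.
\end{theorem}

\begin{IEEEproof}
The lower bound is Theorem \ref{lower} with $C=1$ and $c=\lambda$. For the other statements put $m=a+b$ and let $y$ be achievable.

We first prove the upper bound. By Lemma \ref{fenchel}, $y$ comes from a variable $X$ whose distribution $\pi^{0}$ has finite support. Let $A$ be this support together with the point $0$. For $0<\theta<\lambda$ consider the polytope of distributions $\pi$ on $A$ with mean zero and
\[
\E_{\pi}[F_{i}]\leq y_{i}\ \text{ for }i\leq a,\qquad\E_{\pi}[F_{i}]\geq\theta y_{i}\ \text{ for }i>a.
\]
If $y_{i}=0$, then $F_{i}$ vanishes on $A$, and we leave out the index $i$. The polytope contains $\theta\pi^{0}+(1-\theta)\delta_{0}$. Hence it has a vertex $\pi$ with
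\[
\sum_{i\leq a}\E_{\pi}[F_{i}]/y_{i}\leq a\theta<a\lambda.
\]
The terms are non-negative, so at most $\lceil a\lambda\rceil-1$ of the constraints with $i\leq a$ are tight at $\pi$. Apart from non-negativity there are two further equations and at most $b$ further inequalities. The vertex therefore has at most $b+1+\lceil a\lambda\rceil$ atoms. Let $\theta\to\lambda$ and take a limit point of these vertices. It has no more atoms, and it gives the required $z$.

For the cases of equality write $y_{i}=\int\max_{j}T_{j}\,d\nu_{i}$ with $m$ tents. Partition $(-1,1)$ into Borel sets $I_{1},\dots,I_{m}$ such that $T_{j}$ attains the maximum on $I_{j}$. Put $c_{ij}=\int_{I_{j}}T_{j}\,d\nu_{i}$, so that $\sum_{j}c_{ij}=y_{i}$. If only the tents with index in $J$ are kept, we obtain a $(|J|+1)$-achievable point $z$ with
\begin{equation}
\sum_{j\in J}c_{ij}\leq z_{i}\leq y_{i},\qquad i=1,\dots,m.\label{shares}
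\end{equation}

If $b=1$, there are $a+1$ tents. As in \cite{BNOP,DIR} we keep the largest contributions: let $J$ consist of $\lceil(a+1)\lambda\rceil$ indices with the largest values of $c_{mj}$. Then (\ref{shares}) gives $z_{m}\geq\lambda y_{m}$.

If $\lambda=1/n$, we divide the tents into $n$ equally valuable shares and keep the share with the fewest tents. For $n=2$ this count is known from the theory of agreeable sets \cite{MS}. Consider the non-negative $m\times n$ matrices $(x_{jr})$ with row sums $1$ and
\[
\sum_{j}c_{ij}x_{jr}=y_{i}/n\qquad\text{for }i>a,\ r<n.
\]
These equations then hold for $r=n$ as well. The matrices form a polytope, which contains the constant matrix $1/n$. A vertex has at most $m+(n-1)b=a+nb$ non-zero entries, so one of its columns has a support $J$ with $|J|\leq b+\lfloor a/n\rfloor$. By (\ref{shares}), $z_{i}\geq y_{i}/n$ for $i>a$. The number of points is at most $b+1+\lfloor a/n\rfloor=b+\lceil(a+1)/n\rceil$.

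Finally, $N$ is non-decreasing in $\lambda$, so the case $a=1$ follows from the cases $\lambda=1/2$ and $\lambda=1$.
\end{IEEEproof}

We have not determined $N(a,b,\lambda)$ in all cases. The smallest open one is $a=b=2$ with $1/2<\lambda\leq2/3$, where the value is $4$ or $5$.

The case $b=1$ is the optimization problem of \cite{GSS}. There $a+2$ points are shown to lose nothing. We can now give the exact worst-case loss on every smaller alphabet.

\begin{proposition}
Let $a\geq1$, let $a+1$ divergences be given, and let $r_{1},\dots,r_{a}\geq0$. Let $B$ be the supremum of $y_{a+1}$ over achievable points with $y_{i}\leq r_{i}$ for $i\leq a$, and let $B_{d}$ be the same supremum over $d$-achievable points. For $2\leq d\leq a+2$,
\[
B_{d}\geq\frac{d-1}{a+1}\,B.
\]
No larger constant is valid for all divergences and all $r_{i}$.
\end{proposition}

\begin{IEEEproof}
The inequality is Theorem \ref{onesided} with $b=1$ and $\lambda=(d-1)/(a+1)$. For $c>\lambda$ apply Theorem \ref{lower} with $C=1$ and take $r_{i}=y_{i}$. Then $B_{d}\leq cy_{a+1}\leq cB$ and $0<B<\infty$.
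\end{IEEEproof}

\section{Examples}

The divergences in Theorem \ref{lower} were designed for the purpose. The following examples show that the same obstructions occur for standard divergences and for analytic ones.

\subsection{\label{lecam}Total variation and LeCam divergence}

Let
\[
L(P,Q)=\frac{1}{4}\sum_{x}\frac{(p_{x}-q_{x})^{2}}{p_{x}+q_{x}}.
\]
Take $P=(1-p,p)$ and $Q=(1-q,q)$ with $\delta=|p-q|>0$. Then $V=2\delta$ and $\delta\leq p+q\leq2-\delta$, so
\[
L=\frac{\delta^{2}}{2(p+q)(2-p-q)}\leq\frac{\delta}{2(2-\delta)}=\frac{V}{8-2V}.
\]
On three points, the erasure pair $P=(\delta,0,1-\delta)$, $Q=(0,\delta,1-\delta)$ has $L=V/4$. The ratio of $V/4$ to $V/(8-2V)$ tends to $2$ as $V\to0$. Thus the constants in Theorem \ref{main} and Proposition \ref{pairs} are already sharp for this pair of divergences, which is one of those treated in \cite{HV}.

\subsection{Total variation and the two information divergences}

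Here $m=3$, and the divergences are $V$, $D(P\Vert Q)$ and $D(Q\Vert P)$. On two points we may assume that $\delta=q-p\geq0$. The inequality $\ln t\leq t-1$ gives $D(P\Vert Q)\leq\delta/(1-q)$ if $q<1$, and $D(Q\Vert P)\leq\delta/p$ if $p>0$. One of $p$ and $1-q$ is at least $(1-\delta)/2$. Hence, for $V<2$,
\[
\min\{D(P\Vert Q),D(Q\Vert P)\}\leq\frac{2V}{2-V}.
\]
On three points take
\[
P=(\varepsilon,\varepsilon e^{-1/\varepsilon},r),\qquad Q=(\varepsilon e^{-1/\varepsilon},\varepsilon,r),
\]
where $r$ is the remaining mass. Then $V\leq2\varepsilon$, while both information divergences equal $1-e^{-1/\varepsilon}$. Letting $\varepsilon\to0$ shows that two points do not approximate this joint range within any constant factor. By Theorem \ref{main}, three points approximate it within a factor $2$.

\subsection{\label{power}Mixtures of power divergences}

Let $m\geq3$ and put $u_{l}(t)=e^{-l^{3}}t^{l}$ for integers $l\geq2$. Let $L_{1}$ be the set of odd $l\geq3$. For $2\leq i\leq m$ let $L_{i}$ be the set of even $l\geq2$ with $l/2\equiv i\pmod{m-1}$. Define
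\[
U_{i}=\sum_{l\in L_{i}}u_{l},\qquad f_{i}=U_{i}-U_{i}(1).
\]
Each $f_{i}$ is entire and strictly convex on $(0,\infty)$, and $D_{f_{i}}$ is a positive combination of power divergences of integer orders.

\begin{proposition}
For this family and any $c,C>0$ there is an achievable $y$ such that no $(m-1)$-achievable $z$ satisfies $cy\leq z\leq Cy$.
\end{proposition}

\begin{IEEEproof}
We first show that $(R,\dots,R)$ is a limit of achievable points for every $R>0$. At $t=e^{3l^{2}}$ we have $u_{l}(t)=e^{2l^{3}}$ and
\[
u_{j}(t)/u_{l}(t)=e^{-(j-l)^{2}(j+2l)}.
\]
The sum of these ratios over $j\neq l$ tends to $0$ as $l\to\infty$. For each $i$ choose $l_{i}\in L_{i}$ and a point with masses $q=Re^{-2l_{i}^{3}}$ and $p=qe^{3l_{i}^{2}}$. Put the remaining masses on one further point. When all $l_{i}\to\infty$, both masses of that point tend to $1$, and every $D_{f_{i}}$ tends to $R$.

Next we show that for each $\eta>0$ there is a constant $M_{\eta}\geq0$ such that
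\begin{equation}
\min\{U_{i}(t),U_{k}(t)\}\leq\eta U_{1}(t)+M_{\eta}\label{sep}
\end{equation}
for all $t\geq0$ and $2\leq i<k\leq m$. Let $l=l(t)$ maximize $u_{l}(t)$ among the even indices. Then $l(t)\to\infty$ as $t\to\infty$, and we take $t$ so large that $l\geq4$. From
\[
u_{l\pm2}^{2}\leq u_{l}u_{l\pm2}=e^{-6(l\pm1)}u_{l\pm1}^{2}
\]
we get $u_{l\pm2}\leq e^{-3(l-1)}u_{l\pm1}$. Since $u_{j-2}u_{j+2}=e^{-24j}u_{j}^{2}$, the even terms beyond $l\pm2$ are at least halved at each step away from $l$. The even terms other than $u_{l}$ therefore sum to at most $2e^{-3(l-1)}U_{1}$. One of $L_{i}$ and $L_{k}$ does not contain $l$. This proves (\ref{sep}) for large $t$, and $M_{\eta}$ takes care of bounded $t$.

Now let $z$ be $(m-1)$-achievable. As $f_{i}^{\ast}(0)=\infty$ and $z$ is finite, we may assume that every point has $q_{x}>0$. Then
\[
z_{i}=\sum_{x}q_{x}U_{i}(p_{x}/q_{x})-U_{i}(1).
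\]
Some point has $p_{x}\leq q_{x}$, and its term is at most $U_{i}(1)$. So $z_{i}$ is bounded by the sum over the other points, of which there are at most $m-2$. If there are none, then $z=0$. Otherwise two of the $m-1$ indices $2,\dots,m$ have their largest remaining term at the same point, and we apply (\ref{sep}) there. In both cases
\[
\min_{i\geq2}z_{i}\leq(m-2)\left(\eta z_{1}+\eta U_{1}(1)+M_{\eta}\right).
\]
If every achievable $y$ had such a $z$ with $cy\leq z\leq Cy$, we would obtain
\[
cR\leq(m-2)\left(\eta CR+\eta U_{1}(1)+M_{\eta}\right)
\]
for all $R>0$. This fails when $(m-2)\eta C<c$ and $R$ is large.
\end{IEEEproof}

\end{document}
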